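# Which End Goals Can Be Decoded Consistently? Tie Width and the Rigidity of Quantile Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoding algorithm is consistent for a loss if its expected loss approaches the minimum as its next-token predictor converges. Consistency has so far been settled for particular decoders and particular losses. This paper treats every decoder and every loss that scores an output against a reference sequence. We first show that the number of queries needed for consistency lies between $w$ and $w(w+1)/2$, where $w$ is a parameter of the loss that we call its tie width. Our main result is a rigidity theorem for information retrieval. Suppose the loss strictly prefers the correct answer, and some consistent decoder makes $Q$ queries and never returns a sequence of probability zero. Then, outside a set of sequences whose size is polynomial in $Q$ and the vocabulary size, the loss is a weighted pinball loss and the decoder returns a weighted quantile in a fixed ordering of all sequences. No order or metric structure on the loss is assumed. Such decoders exist, and the simplest is random sampling with its seed held fixed. We also show that greedy decoding, lookahead, beam search and temperature-scaled sampling, short of exhaustive search, are consistent for no loss that strictly prefers the correct answer.

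## 1 Introduction

A language model supplies probabilities one token at a time, while its user judges a whole sequence. Whether a decoder can turn correct next-token probabilities into an optimal sequence is a question of surrogate loss consistency (Bartlett et al., 2006; Tewari and Bartlett, 2007). Trauger and Tewari (2025) posed this question for language models. They represented information retrieval by the N-gram Hamming loss, showed that optimal decoding for it takes exponentially many queries, and described the distributions on which lookahead succeeds. They left other losses open. Is the difficulty specific to their loss? Which goals have an efficient consistent decoder, and what must that decoder do?

Optimal inference for specific losses has been studied for classifier chains and label hierarchies (Dembczyński et al., 2010; Mortier et al., 2019; Plaud et al., 2025). Pachet and Roy (2026) prove hardness results for exact inference in autoregressive models. Another line of work explains existing decoders through regularized or minimax objectives (Meister et al., 2020; Chen et al., 2024; Ji et al., 2026). Those objectives are not the expected loss of an output against a reference.

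Our setting is also related to property elicitation, where the regions in which different outputs are optimal are known to form a power diagram (Lambert and Shoham, 2009; Frongillo and Kash, 2012). Thomson (1979) and Gneiting (2011) start from a quantile on an ordered space and show that the losses eliciting it have pinball form. We start from a bound on queries and derive both the order and the quantile.

This paper has two main results. The first determines, up to a square, the query cost of consistency for every loss. The cost is governed by how much of the prefix tree is involved when several outputs tie for optimality. The second concerns losses that strictly prefer the correct answer. If a decoder for such a loss is consistent, is efficient, and stays in the support of the model, then it is a weighted quantile rule apart from polynomially many exceptional sequences. The weights are the same for every distribution, and they determine the loss on the remaining sequences up to a monotone scale and an offset that does not depend on the output.

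Section 2 gives notation and describes the decoders, and Section 3 sets up the problem. Section 4 treats arbitrary losses and Section 5 treats information retrieval. The longer proofs are in Appendix B.

## 2 Notation and background

Let $\mathcal V$ be an ordered vocabulary with at least two tokens, including any padding token. Let $\mathcal Y\subseteq\mathcal V^L$ be the set of possible sequences, with $|\mathcal Y|\ge2$. A *node* is a prefix of length less than $L$ of a sequence in $\mathcal Y$. A *cylinder* is the set of sequences that begin with a given prefix of length at most $L$. Each cylinder is an interval in dictionary order.

We write $\Delta(S)$ for the distributions on $S$, $\delta_y$ for a point mass, and $t_+=\max\{t,0\}$. A predictor $\pi$ gives each node $u$ a distribution $\pi_u$ on the tokens that can follow $u$. It induces a distribution $p_\pi\in\Delta(\mathcal Y)$, and every distribution arises in this way. The prompt is fixed throughout.

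### 2.1 Expected risk

A loss is a function $\ell:\mathcal A\times\mathcal Y\to\mathbb R$, where $\mathcal A$ is a finite set of outputs. We call $\ell_a=\ell(a,\cdot)$ the *row* of $a$. For a nonnegative measure $p$ on $\mathcal Y$, define

$$r_p(a)=\langle \ell_a,p\rangle=\sum_y p(y)\ell(a,y),\qquad B(p)=\operatorname*{arg\,min}_{a\in\mathcal A} r_p(a).$$

The elements of $B(p)$ are the *optimal* outputs for $p$.

### 2.2 Decoders

A decoder queries nodes adaptively, possibly at random, and then returns an output. A query at $u$ reveals $\pi_u$. A node can be queried only after its proper prefixes, as in the local-reset model of Rege (2026). Unrestricted queries can be simulated at a factor of at most $L$. The *cost* of a decoder is the supremum over predictors of its expected number of queries.

One decoder will be central. It is the arithmetic decoding procedure used by Vilnis et al. (2023).

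> **Algorithm 1: Quantile decoding with seed $\tau\in(0,1)$.**
>
> Start with the empty prefix $u$ and with $s=\tau$. Repeat $L$ times:
> 1. Let $v$ be the first token with $\sum_{v'\le v}\pi_u(v')\ge s$.
> 2. Replace $s$ by $\big(s-\sum_{v'<v}\pi_u(v')\big)/\pi_u(v)$.
> 3. Append $v$ to $u$.

It returns the first sequence, in dictionary order, whose cumulative probability is at least $\tau$. When $\tau$ is uniformly distributed, this is exactly random sampling.

## 3 Problem setup

As in Trauger and Tewari (2025), we consider predictors $\pi^i$ whose next-token distributions converge to those of the true predictor $\pi^*$. A decoder is *consistent* if, for every $\pi^*$ and every such sequence, its expected risk under $p_{\pi^*}$ when run on $\pi^i$ tends to $\min_a r_{p_{\pi^*}}(a)$.

**Lemma 3.1.** *A decoder is consistent if and only if, on every predictor $\pi$, it returns an element of $B(p_\pi)$ with probability one.*

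*Proof.* Constant sequences of predictors give necessity. Conversely, an element of $B(p)$ has excess risk at most $2\max|\ell|\cdot\|p-p^*\|_1$ under $p^*$. ∎

Our results concern this exact notion. Minimum Bayes risk decoding can make the excess risk small by drawing many samples (Ichihara et al., 2025), which is a weaker requirement.

## 4 Consistency for arbitrary losses

### 4.1 Tie width

The *tie tree* $\mathcal T(p)$ consists of the nodes $u$ with the following property: for some $a,b\in B(p)$, the function $\ell_a-\ell_b$ is not constant on the sequences in $\operatorname{supp}p$ that begin with $u$. This set is closed under taking prefixes, and it is empty when the optimal output is unique. The *tie width* of $\ell$ is

$$w=\max_{p\in\Delta(\mathcal Y)}|\mathcal T(p)|.$$

**Theorem 4.1.** *Let $\ell$ be any loss, with tie width $w$.*

1. *A decoder that returns an optimal output with probability at least $1-\delta$ on every predictor has cost at least $(1-2\delta)w$. In particular, every consistent decoder has cost at least $w$.*
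2. *There is a deterministic consistent decoder of cost at most $w(w+1)/2$.*

The proof is in Appendix B.1. The lower bound is a sensitivity argument in the style of Nisan (1991). The upper bound adapts the idea of repeatedly querying certificates (Blum and Impagliazzo, 1987), with maximal ties serving as certificates. It bounds queries and makes no claim about other computation.

A family of goals therefore has consistent decoders with polynomially many queries exactly when its tie width is polynomial. Randomization with error probability $1/3$ does not change which goals these are.

### 4.2 Examples

For the N-gram Hamming loss on $\mathcal V^L$, all outputs tie at the uniform distribution. Given a node, take two sequences $a\ne b$ that begin with it. Then $\ell_a-\ell_b$ is negative at $a$ and positive at $b$. Every node is thus in the tie tree, and

$$w=\frac{|\mathcal V|^L-1}{|\mathcal V|-1}.$$

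This recovers the exponential lower bound of Trauger and Tewari (2025), now also for decoders that may err.

Next, add to the 0-1 loss an option to abstain at cost $1-\tau$, as in Chow (1970). Every optimal sequence then has probability at least $\tau$, and the tie tree contains only prefixes of optimal sequences. Hence $w\le L/\tau$. This goal is easy because the decoder need not return a sequence from the support. We now study decoders that must.

## 5 Consistency for information retrieval

From now on $\mathcal A=\mathcal Y$. We call $\ell$ *faithful* if the correct answer is strictly best:

$$\ell(y,y)<\ell(a,y)\qquad\text{whenever }a\ne y.$$

The N-gram Hamming losses and all metrics are faithful. We call $\ell$ *grounded* if $B(p)\cap\operatorname{supp}p\ne\emptyset$ for every distribution $p$. By Lemma 3.1, this holds whenever some consistent decoder never returns a sequence of probability zero. Throughout, put

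$$W=1+w(|\mathcal V|-1).$$

### 5.1 Lookahead, beam search and sampling

**Proposition 5.1.** *Let $\ell$ be faithful, with $W<|\mathcal Y|$. For every $\varepsilon>0$ there is a distribution under which every optimal output has probability at most $\varepsilon$.*

The proof is in Appendix B.3.

**Corollary 5.2.** *Let $\mathcal Y=\mathcal V^L$ with $L\ge2$. None of the following is consistent for any faithful loss: the $K_T$-lookahead of Trauger and Tewari (2025) with $K<L$, including greedy decoding; beam search of width less than $|\mathcal V|^{L-1}$; and random, temperature-scaled, top-$k$ or nucleus sampling.*

*Proof.* Each decoder has cost less than the number of nodes. If it were consistent, Theorem 4.1 would give $W<|\mathcal V|^L$. But each has a positive chance, on every predictor, of returning a sequence of probability at least $|\mathcal V|^{-L^2}$. Indeed, every block kept by lookahead has conditional probability at least $|\mathcal V|^{-K}$. The best beam loses a factor of at most $|\mathcal V|$ per step, and the samplers can return a greedy sequence. This contradicts Proposition 5.1. ∎

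### 5.2 Quantile decoding

Faithful goals with efficient consistent decoders do exist. Let $k(y)$ be the position of $y$ in dictionary order.

**Proposition 5.3.** *Algorithm 1 has cost $L$, never returns a sequence of probability zero, and is consistent for the faithful loss*

$$\ell(a,y)=(1-\tau)\big(k(a)-k(y)\big)_++\tau\big(k(y)-k(a)\big)_+.$$

*Proof.* This is the classical pinball loss. Replacing $a$ by its successor changes the risk by $p(\{y:k(y)\le k(a)\})-\tau$. This quantity is nondecreasing in $a$, so the first sequence at which it is nonnegative is optimal. That sequence has positive probability. ∎

### 5.3 Efficient consistent decoders are quantile decoders

Fix a total order $<$ on $\mathcal Y$ and positive weights $\alpha_z,\beta_z$. We call $y$ a *weighted quantile* of $p$ if

$$\sum_{z<y}\alpha_zp(z)\le\sum_{z\ge y}\beta_zp(z)\qquad\text{and}\qquad\sum_{z\le y}\alpha_zp(z)\ge\sum_{z>y}\beta_zp(z).\tag{1}$$

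The constant weights $\alpha=1-\tau$ and $\beta=\tau$ give the usual $\tau$-quantile. Our main theorem is a converse to Proposition 5.3.

**Theorem 5.4.** *Let $\ell$ be faithful and grounded. There are a set $\mathcal R\subseteq\mathcal Y$ with*

$$|\mathcal Y\setminus\mathcal R|\le 2^{34}W^{18},$$

*a total order and positive weights $\alpha,\beta$ on $\mathcal Y$, and a strictly increasing function $g$ on $\mathcal R$, such that the following hold.*

1. *For every $p\in\Delta(\mathcal Y)$, a sequence $y\in\mathcal R$ is optimal if and only if it is a weighted quantile of $p$. If it is the only weighted quantile, it is the only optimal output.*
2. *For all $a,y\in\mathcal R$,*
$$\ell(a,y)-\ell(y,y)=\alpha_y\big(g(a)-g(y)\big)_++\beta_y\big(g(y)-g(a)\big)_+.$$
3. *For every $y\in\mathcal R$, the set $\{z:z\le y\}$ is a union of at most $W$ cylinders.*

**Corollary 5.5.** *Suppose a decoder of cost $Q$ is consistent for a faithful loss and never returns a sequence of probability zero. Then there are an order, weights, and a fixed set of at most $2^{34}(Q|\mathcal V|)^{18}$ exceptional sequences with the following property. Every non-exceptional sequence that the decoder returns is a weighted quantile. Whenever the weighted quantile is unique and non-exceptional, the decoder returns it.*

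*Proof.* The loss is grounded, and $w\le Q$ by Theorem 4.1. Faithfulness forces the decoder to make at least one query, so $W\le Q|\mathcal V|$. Apply Theorem 5.4 and Lemma 3.1. ∎

For $\mathcal Y=\mathcal V^L$ and polynomial $Q$, only polynomially many of the $|\mathcal V|^L$ sequences are exceptional. Part 1 of the theorem also covers distributions that put mass on those sequences.

The proof, in Appendices B.2 and B.4–B.7, has three stages. Call two sequences neighbors if they are the only optimal outputs for some distribution of full support. We first use two applications of the Knaster–Kuratowski–Mazurkiewicz lemma to show that every sequence has $O(W^6)$ neighbors. We then show that any two non-neighbors have sequences between them whose rows interpolate theirs. Since almost all pairs are non-neighbors, this forces almost every sequence to be optimal exactly on a slab of the simplex. Finally, groundedness arranges these slabs in a line and gives them common weights.

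## 6 Conclusion and future work

Tie width determines which end goals can be decoded consistently with polynomially many queries. For goals that strictly prefer the correct answer, an efficient consistent decoder must either sometimes leave the support of the model or act as a weighted quantile rule on nearly all sequences. The failures found by Trauger and Tewari (2025) therefore cannot be repaired by choosing a different faithful loss for the standard decoders. Their two kinds of goals also have something in common. Algorithm 1 is consistent for generation when its seed is random, and for a retrieval loss when its seed is fixed.

We have not optimized the exponent $18$. It cannot be less than $1$: the 0-1 loss on $\mathcal V^L$ has $W=|\mathcal Y|$ and satisfies part 2 of Theorem 5.4 on no three sequences. We do not know whether the square in Theorem 4.1 is needed. It would also be useful to know how much rigidity remains for deterministic decoders that are allowed a small excess risk.

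## References

Bartlett, P., Jordan, M., and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*.

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. *FOCS*.

Chen, S., Hagrass, O., and Klusowski, J. (2024). Decoding game: On minimax optimality of heuristic text generation strategies. arXiv:2410.03968.

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*.

Dembczyński, K., Cheng, W., and Hüllermeier, E. (2010). Bayes optimal multilabel classification via probabilistic classifier chains. *ICML*.

Frongillo, R. and Kash, I. (2012). General truthfulness characterizations via convex analysis. arXiv:1211.3043.

Gneiting, T. (2011). Quantiles as optimal point forecasts. *International Journal of Forecasting*.

Ichihara, Y. et al. (2025). Theoretical guarantees for minimum Bayes risk decoding. arXiv:2502.12685.

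Ji, X., Tutunov, R., Zimmer, M., and Bou-Ammar, H. (2026). Decoding as optimisation on the probability simplex. arXiv:2602.18292.

Knaster, B., Kuratowski, C., and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*.

Lambert, N. and Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. *ACM EC*.

Meister, C., Vieira, T., and Cotterell, R. (2020). If beam search is the answer, what was the question? arXiv:2010.02650.

Mortier, T., Wydmuch, M., Dembczyński, K., Hüllermeier, E., and Waegeman, W. (2019). Efficient set-valued prediction in multi-class classification. arXiv:1906.08129.

Nisan, N. (1991). CREW PRAMs and decision trees. *SIAM Journal on Computing*.

Pachet, F. and Roy, P. (2026). Hidden biases in conditioning autoregressive models. arXiv:2604.07855.

Plaud, R., Perez-Lebel, A., Labeau, M., Saillenfest, A., and Bonald, T. (2025). To each metric its decoding. arXiv:2506.01552.

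Rege, A. K. (2026). The role of generator access in autoregressive post-training. arXiv:2604.04855.

Tewari, A. and Bartlett, P. (2007). On the consistency of multiclass classification methods. *JMLR*.

Thomson, W. (1979). Eliciting production possibilities from a well-informed manager. *Journal of Economic Theory*.

Trauger, J. and Tewari, A. (2025). On next-token prediction in LLMs: How end goals determine the consistency of decoding algorithms. arXiv:2505.11183.

Vilnis, L., Zemlyanskiy, Y., Murray, P., Passos, A., and Sanghai, S. (2023). Arithmetic sampling: Parallel diverse decoding for large language models. *ICML*.

## A Notes

Besides the minimax theorem for finite games, we use two classical results.

**KKM lemma** (Knaster et al., 1929). Let $G$ be finite, and let $K_a\subseteq\Delta(G)$ be closed for each $a\in G$. If every $q\in\Delta(G)$ lies in $K_a$ for some $a\in\operatorname{supp}q$, then the sets $K_a$ have a common point.

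**Turán's theorem.** A graph with $m$ vertices and average degree $d$ has an independent set of size at least $m/(d+1)$.

## B Proofs

### B.1 Proof of Theorem 4.1

**Lower bound.** Fix $p$, a predictor $\pi$ inducing it, and $u\in\mathcal T(p)$. There are $y,y'\in\operatorname{supp}p$ beginning with $u$ such that $a\mapsto\ell(a,y)-\ell(a,y')$ is not constant on $B(p)$. Put $p^\pm=p\pm\varepsilon(\delta_y-\delta_{y'})$. For small $\varepsilon>0$, the sets $B(p^+)$ and $B(p^-)$ consist of the minimizers and the maximizers of this function on $B(p)$. They are therefore disjoint.

Only the masses of proper extensions of $u$ have changed. So $p^\pm$ are induced by predictors $\pi^\pm$ that agree with $\pi$ at every node not beginning with $u$. Run the decoder on all three predictors with the same random choices. If the run on $\pi$ does not query $u$, the three runs coincide, and at least one of the runs on $\pi^\pm$ errs. Hence $u$ is queried on $\pi$ with probability at least $1-2\delta$. Sum over $u\in\mathcal T(p)$ and maximize over $p$.

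**Upper bound for positive predictors.** First consider only predictors whose probabilities are all positive. Write $B(\pi)$ and $\mathcal T(\pi)$ for $B(p_\pi)$ and $\mathcal T(p_\pi)$. The tree $\mathcal T(\pi)$ then depends only on $B(\pi)$ and grows with it. For a set $S$ of nodes, call $\pi$ *$S$-saturated* if $B(\pi')=B(\pi)$ for every $\pi'$ that agrees with $\pi$ on $S\cup\mathcal T(\pi)$.

*Claim.* For every $\pi$ there is an $S$-saturated $\tilde\pi$ that agrees with $\pi$ on $S$ and has $B(\tilde\pi)\supseteq B(\pi)$.

Among predictors with the last two properties, choose $\tilde\pi$ with $B(\tilde\pi)$ maximal. Move linearly from $\tilde\pi$ to any $\pi'$ that agrees with it on $S\cup\mathcal T(\tilde\pi)$. For $a,b\in B(\tilde\pi)$, the function $\ell_a-\ell_b$ is constant on each cylinder hanging from $\mathcal T(\tilde\pi)$, and the masses of those cylinders do not change. The outputs in $B(\tilde\pi)$ thus keep equal risks. If another output reached their common risk, the optimal set would be strictly larger at the first such time. Maximality rules this out, which proves the claim.

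The decoder works in rounds, starting from $S_0=\emptyset$. Let $\Pi_j$ be the set of predictors that agree with the answers on $S_j$. In round $j$, the decoder stops if some output is optimal throughout $\Pi_{j-1}$, and returns that output. Otherwise it chooses an $S_{j-1}$-saturated $\pi_j\in\Pi_{j-1}$ and queries

$$N_j=\mathcal T(\pi_j)\setminus S_{j-1}.$$

It then sets $S_j=S_{j-1}\cup N_j$. The set $N_j$ is nonempty, since otherwise $B$ would be constant on $\Pi_{j-1}$.

Every $S_{j-1}$-saturated $\pi\in\Pi_{j-1}$ satisfies $\mathcal T(\pi)\cap N_j\ne\emptyset$. Suppose not, and form the predictor that equals $\pi_j$ on $N_j$ and $\pi$ elsewhere. By saturation, its optimal set equals both $B(\pi_j)$ and $B(\pi)$. Then $\mathcal T(\pi)=\mathcal T(\pi_j)\supseteq N_j$, a contradiction.

Now fix $j$ and start from $\pi_j$. Apply the claim successively with $S_{j-2},S_{j-3},\dots,S_0$. The tie tree only grows, and after the step with $S_{i-1}$ it meets $N_i$. The final tree contains $N_j$ and a node from each of $N_1,\dots,N_{j-1}$. Hence $|N_j|\le w-j+1$, and the total number of queries is at most $w(w+1)/2$.

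**Arbitrary predictors.** Obtain $\pi^{(n)}$ by mixing each $\pi_u$ with the uniform distribution, which gets weight $1/n$. One query to $\pi$ answers the same query for every $\pi^{(n)}$. Keep an infinite set of indices $n$, initially all of them. At each step there are finitely many possible moves, so the decoder above makes some move on $\pi^{(n)}$ for infinitely many retained $n$. Make the first such move in a fixed ordering of moves, and discard the other indices. The final output is optimal for infinitely many $\pi^{(n)}$, and so for $\pi$ by continuity. ∎

### B.2 Basic properties of faithful, grounded losses

Except in B.3, we assume from now on that $\ell$ is faithful and grounded. Groundedness extends to nonzero nonnegative measures by scaling.

The tree $\mathcal T(p)$ divides $\mathcal Y$ into at most $W$ cylinders. For $a,b\in B(p)$, the function $\ell_a-\ell_b$ is constant on the part of $\operatorname{supp}p$ in each cylinder. If $a\ne b$, it is negative at $a$ and positive at $b$. This gives two facts.

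**(W1)** For every $p$, we have $|B(p)\cap\operatorname{supp}p|\le W$.

**(W2)** If $p$ has full support and $a,b\in B(p)$, then $\ell_a-\ell_b$ is constant on each of at most $W$ cylinders that partition $\mathcal Y$. In particular, it changes value at most $W-1$ times in dictionary order.

**Lemma B.1.** *If $z\in B(p)$, then $\ell_z$ agrees on $\operatorname{supp}p$ with a convex combination of the rows of $B(p)\cap\operatorname{supp}p$.*

*Proof.* Let $S=\operatorname{supp}p$. Groundedness gives $\min_{b\in S}r_q(b)\le r_q(z)$ for all $q\in\Delta(S)$. By the minimax theorem, some $\lambda\in\Delta(S)$ satisfies $\sum_b\lambda_b\ell_b\le\ell_z$ on $S$. Integrate against $p$. Since $z$ is optimal, equality holds at every point of $S$, and $\lambda$ is supported on $B(p)$. ∎

**Lemma B.2.** *Let $\emptyset\ne H\subseteq G\subseteq\mathcal Y$. Let $\omega$ be a nonnegative measure such that $B(q+\omega)$ meets $\operatorname{supp}q$ for every $q\in\Delta(G)$, as is the case for $\omega=0$. Then some $q\in\Delta(G)$ satisfies*

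$$B(q+\omega)\cap G=H\cup(G\setminus\operatorname{supp}q).$$

*Proof.* For $a\in G$, put $r'_q(a)=r_{q+\omega}(a)-q(a)\mathbf 1\{a\notin H\}$. This lowers risks only on $\operatorname{supp}q$, so $r'_q$ has a minimizer in $\operatorname{supp}q$. Apply the KKM lemma to the sets $\{q:a\text{ minimizes }r'_q\}$. We obtain a $q$ for which $r'_q$ is constant. On $G$, the risk $r_{q+\omega}(a)$ is then a constant plus $q(a)\mathbf 1\{a\notin H\}$. Since $G$ contains an optimal output, the result follows. ∎

### B.3 Proof of Proposition 5.1

If $\ell$ is not grounded, there is a distribution under which every optimal output has probability zero. Otherwise, Lemma B.2 with $H=G=\mathcal Y$ and $\omega=0$ gives a $q$ with $B(q)=\mathcal Y$. By (W1), $|\operatorname{supp}q|\le W<|\mathcal Y|$. Choose $y$ outside this support. By faithfulness, $y$ is the only optimal output for $(1-\varepsilon)q+\varepsilon\delta_y$, for any $\varepsilon\in(0,1)$. ∎

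### B.4 Few rows are close to a common function

Put

$$D=128\,W^3(W+1)^3\le2^{10}W^6.$$

**Lemma B.3.** *Let $S\subseteq\mathcal Y$ and $c:\mathcal Y\to\mathbb R$. Suppose that for every $b\in S$, the function $\ell_b-c$ changes value at most $W-1$ times in dictionary order. Then $|S|<D$.*

*Proof.* Subtracting $c$ from every row preserves faithfulness, optimal sets and tie trees, so take $c=0$. Suppose that $|S|\ge D$.

Call a family of disjoint subsets of $S$ *separated* if every row from one subset is constant on each of the other subsets. We will use the following observation twice:

$$\text{any }2k^2Wn\text{ elements of }S\text{ contain }n\text{ separated sets of size }k.\tag{2}$$

To prove it, divide the elements into $2kWn$ consecutive blocks of size $k$ in dictionary order. Each row is nonconstant on at most $W-1$ blocks. Join two blocks if a row from one is nonconstant on the other. The average degree is at most $2k(W-1)$, so Turán's theorem gives $n$ independent blocks.

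**Step 1: Finding a triangular block.** Apply (2) with $n=W+1$ and $k=8W(W+1)$ to get separated sets $G_1,\dots,G_n$. For $x\in\Delta(\{1,\dots,n\})$ and $a\in G_i$, define

$$h_x(a)=\sum_{j\ne i}x_j\,\ell(a,G_j),\qquad \rho_i(x)=\min_{y\in G_i}\big[x_i\ell(y,y)+h_x(y)\big].$$

Here $\ell(a,G_j)$ is the constant value of $\ell_a$ on $G_j$. Let $y_i$ attain the minimum defining $\rho_i(x)$. Under $p=\sum_ix_i\delta_{y_i}$, the risk of $y_i$ is $\rho_i(x)$. By groundedness, some $i$ with $x_i>0$ minimizes $\rho_i(x)$.

The functions $\rho_i$ are continuous, so the KKM lemma gives an $x$ at which they all have the same value $\rho$. Fix this $x$ and its $y_i$, and write $h=h_x$. All the $y_i$ are optimal for $p$. Since $n>W$, (W1) gives an index $j_0$ with $x_{j_0}=0$.

Consider any distribution $\sum_ix_iq_i$ with $q_i\in\Delta(G_i)$. The risk of $a\in G_i$ is $x_ir_{q_i}(a)+h(a)$, and the risk of $y_{j_0}$ is always $\rho$. It follows that some $i$ with $x_i>0$ has the following property:

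$$\text{every }q\in\Delta(G_i)\text{ has an }a\in\operatorname{supp}q\text{ with }x_ir_q(a)+h(a)\le\rho.\tag{3}$$

Otherwise we could choose a violating $q_i$ for each $i$ with $x_i>0$. Then $y_{j_0}$ would beat every sequence in the support, contrary to groundedness.

Fix this $i$. For $a,y\in G_i$, put

$$e(a,y)=x_i\ell(a,y)+h(a)-\rho.$$

Under $x_i\delta_y+\sum_{j\ne i}x_j\delta_{y_j}$, every sequence in the support has risk at least $\rho$. By groundedness so does every output, and hence $e\ge0$. Applying (3) to uniform distributions now gives:

$$\text{every nonempty }G'\subseteq G_i\text{ contains an }a\text{ with }e(a,\cdot)=0\text{ on }G'.\tag{4}$$

In particular, $e(y,y)=0$ for all $y\in G_i$. Any two elements of $G_i$ can be labeled $a,b$ so that $e(a,b)=0$. Comparing $e(a,b)$ with $e(b,b)$ and using faithfulness gives $h(a)<h(b)$. Faithfulness then also gives $e(b,a)>e(a,a)=0=e(b,b)$. Thus

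$$h(a)<h(b),\qquad \ell_b\text{ is not constant on }\{a,b\}.\tag{5}$$

**Step 2: Finding a large tie in the block.** By (2), $G_i$ contains $W+1$ separated pairs $\{a_s,b_s\}$. Label each as in (5). Let $G$ be their union, and put

$$H=\{b_1,\dots,b_{W+1}\},\qquad\omega=\frac1{2x_i}\sum_{j\ne i}x_j\delta_{y_j}.$$

On $G$ we have $r_\omega=h/(2x_i)$.

By (4), some $d\in G$ has $e(d,\cdot)=0$ on $G$, so $\ell_d$ is constant on $G$. For $q\in\Delta(G)$ and $j\ne i$,

$$r_q(d)=\ell(d,d)<\ell(y_j,d)=r_q(y_j),\qquad r_{q+2\omega}(d)=\rho/x_i=r_{q+2\omega}(y_j).$$

Averaging these gives $r_{q+\omega}(d)<r_{q+\omega}(y_j)$. So no element of $\operatorname{supp}\omega$ is optimal for $q+\omega$, and by groundedness some element of $\operatorname{supp}q$ is.

Lemma B.2 therefore applies. It gives a $q$ with $B(q+\omega)\cap G=H\cup Z$, where $Z=G\setminus\operatorname{supp}q$. Since $|H|>W$, (W1) shows that $Z$ is nonempty. Choose $z\in Z$ with the smallest value of $h$. By Lemma B.1,

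$$\ell_z=\sum_s\lambda_s\ell_{b_s}\quad\text{on }\operatorname{supp}(q+\omega),\tag{6}$$

where the convex combination uses only those $b_s$ in $\operatorname{supp}q$.

Integrating (6) against $\omega$ gives $h(z)=\sum_s\lambda_sh(b_s)$. Choose $s$ with $\lambda_s>0$ and $h(b_s)\le h(z)$. By (5), $h(a_s)<h(z)$, so $a_s\notin Z$. Both $a_s$ and $b_s$ thus lie in $\operatorname{supp}q$, and $z$ belongs to a different pair. By separation, every row in (6) other than $\ell_{b_s}$ is constant on $\{a_s,b_s\}$. By (5), $\ell_{b_s}$ is not. This contradicts (6). ∎

### B.5 Intervals and neighbors

Let $a\ne b$. Call $Z\subseteq\mathcal Y\setminus\{a,b\}$ an *$(a,b)$-interval* if each $z\in Z$ has a $t\in[0,1]$ such that

$$\ell_z=(1-t)\ell_a+t\ell_b\quad\text{on }\mathcal Y\setminus Z.\tag{7}$$

A union of $(a,b)$-intervals is again one. So there is a largest, which we denote by $I(a,b)=I(b,a)$. Evaluating (7) at $a$ and at $b$, and using faithfulness, shows that $0<t<1$ and

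$$\ell(a,a)<\ell(z,a)<\ell(b,a)\qquad\text{for }z\in I(a,b).\tag{8}$$

Recall that $a$ and $b$ are *neighbors* if $B(p)=\{a,b\}$ for some $p$ of full support.

**Lemma B.4.** *Distinct sequences $a,b$ are neighbors if and only if $I(a,b)=\emptyset$. Every sequence has fewer than $D$ neighbors.*

*Proof.* Apply Lemma B.2 with $G=\mathcal Y$, $H=\{a,b\}$ and $\omega=0$. It gives a $q$ with $B(q)=\{a,b\}\cup Z$, where $Z=\mathcal Y\setminus\operatorname{supp}q$. By Lemma B.1, every row of $Z$ agrees outside $Z$ with a convex combination of the rows of $\{a,b\}\setminus Z$. If $a\in Z$, this forces $b\notin Z$ and $\ell(a,b)=\ell(b,b)$, which is impossible. Similarly $b\notin Z$. Hence $Z$ is an $(a,b)$-interval. If $I(a,b)$ is empty, then so is $Z$, and $a,b$ are neighbors.

Conversely, let $Z=I(a,b)$ be nonempty, and let $p$ have full support with $a,b\in B(p)$. Some $z\in Z$ is optimal for the restriction of $p$ to $Z$. Together with (7), this gives $r_p(z)\le(1-t)r_p(a)+tr_p(b)$. So $z\in B(p)$, and $a,b$ are not neighbors.

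The bound on the number of neighbors of $a$ follows from (W2) and Lemma B.3 with $c=\ell_a$. ∎

For fixed $a$, write $z\prec_a y$ when $z\in I(a,y)$.

**Lemma B.5.** *The relation $\prec_a$ is a strict partial order on $\mathcal Y\setminus\{a\}$, and its minimal elements are the neighbors of $a$. Any two elements above a common element are comparable. Consequently, any $D$ distinct elements include two that are comparable.*

*Proof.* Irreflexivity is immediate. Suppose $y\in I(a,y')$. By (8), $y'\notin I(a,y)$. Substituting (7) for $y$ into (7) for the elements of $I(a,y)$ shows that $I(a,y)\cup I(a,y')$ is an $(a,y')$-interval. Hence $I(a,y)\subseteq I(a,y')$, which is transitivity. Lemma B.4 identifies the minimal elements.

Now suppose $z\in I(a,y)\cap I(a,y')$, where $y\ne y'$ are incomparable. Both $y$ and $y'$ lie outside the union of the two intervals. Outside that union,

$$t(\ell_y-\ell_a)=\ell_z-\ell_a=t'(\ell_{y'}-\ell_a)$$

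for some $t,t'>0$. By symmetry, assume $t'\le t$. Evaluating at $y$ expresses $\ell(y,y)$ as a convex combination of $\ell(a,y)$ and $\ell(y',y)$. This contradicts faithfulness.

Finally, there are fewer than $D$ minimal elements. Among any $D$ elements, two are therefore equal to or above the same minimal element. ∎

### B.6 Almost every sequence is optimal on a slab

Let $C_y=\{p\in\Delta(\mathcal Y):y\in B(p)\}$.

**Lemma B.6.** *There is a set $\mathcal R$ with $|\mathcal Y\setminus\mathcal R|\le9D^3$ such that each $y\in\mathcal R$ has the following property. There are sequences $y^-,y^+\ne y$, and positive multiples $\phi_y^-$ of $\ell_y-\ell_{y^-}$ and $\phi_y^+$ of $\ell_{y^+}-\ell_y$, such that $\phi_y^-=\phi_y^+$ on $\mathcal Y\setminus\{y\}$ and*

$$C_y=\{p:\langle\phi_y^-,p\rangle\le0\le\langle\phi_y^+,p\rangle\}.\tag{9}$$

*Proof.* **Step 1: Dividing into paths.** Fix any $a$. By Lemma B.5, the Hasse diagram of $\prec_a$ is a forest in which each element has at most one parent above it. It has fewer than $D$ leaves, and so fewer than $D$ vertices with two or more children. Delete the edges from those vertices to their children. This divides $\mathcal Y\setminus\{a\}$ into fewer than $2D$ paths.

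Consider one path $y_1\prec_a\dots\prec_a y_n$. It satisfies

$$I(a,y_{i+1})=I(a,y_i)\cup\{y_i\}.$$

By (8), the numbers $\xi_i=\ell(y_i,a)$ are strictly increasing. For $c\in\mathcal Y$, define points in the plane by $P_i(c)=(\xi_i,\ell(y_i,c))$. Evaluating (7) at $a$ and at $c$ gives

$$P_1(c),\dots,P_j(c)\text{ are collinear whenever }c\notin I(a,y_j).\tag{10}$$

Call an index $i$ *straight* if $1<i<n$ and $P_{i-1}(c),P_i(c),P_{i+1}(c)$ are collinear for every $c\ne y_i$.

**Step 2: At most $2D$ indices are not straight.** Let $b=y_n$ and $i<n$. Since $y_i\prec_b a$, transitivity gives $I(b,y_i)\subseteq I(a,b)$. In particular $a\notin I(b,y_i)$. Evaluating (7) at $a$, we find that every $z\in I(b,y_i)$ has $\xi_i<\ell(z,a)<\xi_n$. The elements of $I(a,b)$ off the path lie in $I(a,y_1)$ and have $\ell(z,a)<\xi_1$. Therefore

$$I(b,y_i)\subseteq\{y_{i+1},\dots,y_{n-1}\}.$$

Suppose $y_k\in I(b,y_i)$ but $y_j\notin I(b,y_i)$, where $k<j<n$. Take $c=y_j$. The points $P_i(c),P_k(c),P_n(c)$ are collinear by (7), and $P_i(c),P_k(c),P_j(c)$ are collinear by (10). Then $\ell(y_j,y_j)$ is a convex combination of $\ell(y_i,y_j)$ and $\ell(b,y_j)$, contrary to faithfulness. So $I(b,y_i)$ is either empty or of the form $\{y_k,\dots,y_{n-1}\}$.

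Now let $1<i<n$, and suppose neither $y_{i-1}$ nor $y_i$ is a neighbor of $b$. Both $I(b,y_{i-1})$ and $I(b,y_i)$ contain $y_{n-1}$, so $y_{i-1}$ and $y_i$ are comparable under $\prec_b$. Since $y_{i-1}\notin I(b,y_i)$, we obtain

$$I(b,y_{i-1})=\{y_i,\dots,y_{n-1}\}.$$

For $c$ outside this set, $P_{i-1}(c),\dots,P_n(c)$ are collinear by (7). For $c\in\{y_{i+1},\dots,y_{n-1}\}$, apply (10) with $j=i+1$. Together these show that $i$ is straight. As $b$ has at most $D-1$ neighbors, at most $2(D-1)+2$ indices are not straight.

Put $y_i$ in $\mathcal R$ if all of $i-D,\dots,i+D$ are straight indices of its path. Then

$$|\mathcal Y\setminus\mathcal R|\le1+2D\cdot2D(2D+1)\le9D^3.$$

**Step 3: An element $y_i\in\mathcal R$ has no neighbors other than $y_{i\pm1}$.** Let $c\notin\{y_{i-1},y_i,y_{i+1}\}$. By Lemma B.4, it suffices to find a nonempty $(c,y_i)$-interval. If $c=y_j$ with $|j-i|\le D$, straightness shows that the path elements strictly between $y_i$ and $y_j$ form one.

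Otherwise $\ell(y_s,c)$ is an affine function of $\xi_s$ for $|s-i|\le D$. Assume it is nondecreasing. In the other case, the same argument applies with the indices above $i$ in place of those below.

By Lemma B.5, there are $k,j\in\{i-D,\dots,i-1\}$ with $y_k\in I(c,y_j)$. By (8), $\ell(y_k,c)<\ell(y_j,c)$. Hence the affine function is strictly increasing and $k<j<i$. Put

$$Z=I(c,y_j)\cup\{y_{k+1},\dots,y_{i-1}\}.$$

Every $z\in Z$ satisfies

$$\ell(c,c)<\ell(z,c)<\ell(y_i,c),\tag{11}$$

so $Z$ contains neither $c$ nor $y_i$.

Restrict all rows to $\mathcal Y\setminus Z$. By straightness, the rows of $y_k,\dots,y_i$ lie on a line. By (7), the rows of $I(c,y_j)\cup\{c,y_j\}$ also lie on a line. Both lines contain $\ell_{y_k}$ and $\ell_{y_j}$, which differ at $c$, so the lines coincide. By (11), each row of $Z$ lies between $\ell_c$ and $\ell_{y_i}$ on this line. Thus $Z$ is a nonempty $(c,y_i)$-interval.

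**Step 4: Describing the cell.** Let $y=y_i\in\mathcal R$ and $y^\pm=y_{i\pm1}$. The polytope $C_y$ contains a neighborhood of $\delta_y$ in the simplex, so it has full dimension. Take a facet that is not contained in the boundary of the simplex, and a point $p$ in its relative interior. Then $p$ has full support and $B(p)\ne\{y\}$.

For each $b'\in B(p)\setminus\{y\}$, the functional $\ell_{b'}-\ell_y$ is nonnegative on $C_y$ and zero at $p$, so it vanishes on the facet. It is also positive at $\delta_y$. These functionals are therefore positive multiples of one another. Three distinct sequences cannot have collinear rows, since one row would be a convex combination of the other two, contrary to faithfulness. Hence there is just one such $b'$, and it is a neighbor of $y$.

By Step 3, $C_y$ is thus defined within the simplex by $r_p(y)\le r_p(y^-)$ and $r_p(y)\le r_p(y^+)$. This is (9), with

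$$\phi_y^-=\frac{\ell_y-\ell_{y^-}}{\xi_i-\xi_{i-1}},\qquad\phi_y^+=\frac{\ell_{y^+}-\ell_y}{\xi_{i+1}-\xi_i}.$$

These two functions agree away from $y$ because $i$ is straight. ∎

### B.7 Proof of Theorem 5.4

Take $\mathcal R$ from Lemma B.6. Its complement has size at most $9D^3\le2^{34}W^{18}$. If $\mathcal R$ is empty there is nothing more to prove, so assume it is not. Call the functions $\phi_y^\pm$ for $y\in\mathcal R$, and their nonzero multiples, *cuts*.

**Step 1: Properties of cuts.**

*(i) A cut is nowhere zero on $\mathcal Y$ and takes both signs.* Faithfulness gives $\phi_y^+(y)>0>\phi_y^+(y^+)$ and $\phi_y^-(y^-)>0>\phi_y^-(y)$. A zero at $z\ne y$ would put $\delta_z$ in $C_y$ by (9), which is impossible. Each cut therefore divides $\mathcal Y$ by sign into two nonempty *sides*.

*(ii) If $\langle\phi_y^-,p\rangle=0$ or $\langle\phi_y^+,p\rangle=0$, then $p\in C_y$.* This follows from (9), since $\phi_y^-\le\phi_y^+$ pointwise.

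*(iii) If $\phi$ is a cut and $\phi(z)>0$, then $\langle\phi,p\rangle\ge0$ on $C_z$.* Say $\phi$ is a cut of $y$. For $z=y$, use (9). Let $z\ne y$, and suppose some $p\in C_z$ has $\langle\phi,p\rangle<0$. The cut vanishes at a proper mixture of $p$ and $\delta_z$. By faithfulness, $z$ is the only optimal output there. This contradicts (ii).

*(iv) No two cuts realize all four sign patterns on $\mathcal Y$.* If $\phi$ and $\phi'$ did, then $\phi'$ would take both signs on $\{p:\langle\phi,p\rangle=0\}$. By (ii) this set lies in one cell $C_y$, and by (iii) $\phi'$ does not take both signs on a cell.

*(v) If a cut $\phi$ separates $z$ from $z'$, then $\phi(z)/\phi(z')$ depends only on $z$ and $z'$.* By faithfulness, there is a unique mixture $m_{zz'}$ of $\delta_z$ and $\delta_{z'}$ at which $z$ and $z'$ have equal risk, and it gives positive mass to both. By groundedness, both are optimal there. Applying (iii) to $\phi$ and $-\phi$ gives $\langle\phi,m_{zz'}\rangle=0$, which determines the ratio.

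*(vi) No three sides are pairwise disjoint.* Suppose $A_1,A_2,A_3$ are. Choose $z_k\in A_k$ and cuts $\phi_k$ that are positive exactly on $A_k$. Let $p$ be the average of $m_{z_1z_2}$, $m_{z_1z_3}$ and $m_{z_2z_3}$. The proof of (v) gives

$$\langle\phi_1,p\rangle=\tfrac13\langle\phi_1,m_{z_2z_3}\rangle<0,$$

and likewise for $\phi_2$ and $\phi_3$. By (iii), none of $z_1,z_2,z_3$ is optimal for $p$. This contradicts groundedness.

**Step 2: The order and the weights.** Two distinct inclusion-minimal sides are disjoint. Indeed, by (iv) the only alternative is that their union is $\mathcal Y$, and then minimality makes them complementary. Each side contains a minimal side, so there are at least two minimal sides. By (vi) there are exactly two.

Choose $y_\bot$ in one minimal side and $y_\top$ in the other. Every cut separates them. Normalize all cuts so that $\phi(y_\bot)=1$. Their positive sides all contain $y_\bot$ and omit $y_\top$, so by (iv) they are nested. Choose a total order on $\mathcal Y$ in which these sides are initial segments.

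Apply (v) to $y_\bot$ and $z$. All normalized cuts that are negative at $z$ have the same value there, which we call $-\beta_z$. In particular, all have the same value at $y_\top$. Now apply (v) to $z$ and $y_\top$. All normalized cuts that are positive at $z$ have the same value there, which we call $\alpha_z$. Set any weight that remains undefined to $1$. Every normalized cut then has the form

$$F_A=\alpha\mathbf 1_A-\beta\mathbf 1_{\mathcal Y\setminus A}$$

for an initial segment $A$.

**Step 3: Parts 1 and 3.** Let $y\in\mathcal R$. Its two cuts divide $\mathcal Y\setminus\{y\}$ in the same way, with $y^-$ and $y^+$ on opposite sides, and they put $y$ on different sides. Their normalized positive sides are nested initial segments, so they must be $\{z<y\}$ and $\{z\le y\}$. In particular, $y_\bot<y<y_\top$. By (9), $C_y$ is the intersection of the two corresponding half-spaces that contain $\delta_y$:

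$$C_y=\{p:\langle F_{\{z<y\}},p\rangle\le0\le\langle F_{\{z\le y\}},p\rangle\}.$$

This is condition (1).

If either inequality is an equality, then the predecessor or the successor of $y$ is also a weighted quantile. So if $y$ is the only weighted quantile, both inequalities are strict. In that case (iii) shows that no other sequence is optimal. This proves part 1.

The cut $F_{\{z\le y\}}$ is a multiple of $\ell_b-\ell_y$ for some $b\in\{y^-,y^+\}$. It takes both signs, so it vanishes at some distribution of full support. By (ii), $y$ is optimal there, and hence so is $b$. Now (W2) gives part 3.

**Step 4: Part 2.** Put $g(a)=\ell(a,y_\bot)$, and let $a,y\in\mathcal R$. Recall that $\alpha_{y_\bot}=1$.

If $a<y$, both are weighted quantiles of the measure $\delta_{y_\bot}+\delta_y/\beta_y$. By part 1 their risks are equal, so

$$\ell(a,y)-\ell(y,y)=\beta_y\big(g(y)-g(a)\big).$$

The left side is positive, so $g$ is strictly increasing on $\mathcal R$.

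If $a>y$, both are weighted quantiles of each of the measures

$$\frac{\delta_y}{\alpha_y}+\frac{\delta_{y_\top}}{\beta_{y_\top}}\qquad\text{and}\qquad\delta_{y_\bot}+\frac{\delta_{y_\top}}{\beta_{y_\top}}.$$

Subtracting the two resulting equalities of risk gives

$$\ell(a,y)-\ell(y,y)=\alpha_y\big(g(a)-g(y)\big).$$

This proves part 2 and completes the proof. ∎
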